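\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{frontmatter}

\title{Optimal Packing of Gaussian Trees in Chernoff Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error exponent of a test among $M$ Gaussian trees is the smallest Chernoff information between two of them. We ask how large this bottleneck can be when the trees are chosen as well as possible, and answer to first order in the number $N$ of nodes. For every class of normalized trees that is closed under relabeling and has weights bounded away from $\pm1$, and every superexponential $M$, the optimal exponent is given by a variational formula on a single tree. No bound on the degrees is needed. We then solve the variational problem when all weights equal $w>0$. In this case the optimal exponent is $c(w)(N-\log_N M)^++o(N)$ for every $M\geq2$, with $c(w)$ in closed form, and chains attain it. In particular, the largest Chernoff information between two such trees is $c(w)N+o(N)$. Finally, for $w\leq1/\sqrt2$ and superexponential $M$, we show that allowing arbitrary weights in $[-w,w]$ does not improve the exponent.
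\end{abstract}

\end{frontmatter}

\section{Introduction}

A normalized Gaussian tree is specified by a topology and one correlation on each edge. There are $N^{N-2}$ topologies on $N$ nodes, so a list of candidate trees can be very long. This paper determines how the length of the list limits our ability to tell its members apart.

\subsection{Motivation and related works}

Suppose that independent samples are drawn from one of $M$ known distributions. The best exponent of the average error probability is the minimum pair-wise Chernoff information \cite{westover}. Li, Wei, Wang and Yuan studied this bottleneck for Gaussian trees \cite{li,li16,li17}. They computed the Chernoff information across one grafting operation, which moves an edge and keeps its weight, and they located the bottleneck in a chain of independent grafting operations. They also found that a further grafting operation can lower the Chernoff information.

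In those works the list is given and its members are close. We ask the opposite question. \emph{If any $M$ trees with prescribed weights may be chosen, how wide can the bottleneck be, and which trees should be chosen?} For $M=2$ this asks for the largest Chernoff information that grafting can accumulate. For large $M$ it asks for a limit obeyed by every $M$-ary test among such trees.

Counting different edges does not settle the question. Two stars with different centers and all weights $w$ share only one edge, but a direct integration gives their Chernoff information as $\frac12\ln\bigl(1+\frac{(N-2)w^2}{2(1+w)}\bigr)$. Two chains can reach order $N$. So results on codes over trees with the edge distance \cite{yy} do not give the exponent. Jog and Loh \cite{jog} found a similar gap between edge distance and Kullback--Leibler (KL) distance for general Gaussian graphs.

\subsection{Contribution}

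For a Gaussian tree $G$ and an integer $k\geq0$ we introduce
\begin{align}
\cE_k(G)=\min_{Q}\ \min_{|F|\leq k}\Bigl\{D(Q\|G)+\sum_{e\notin F}I_Q(e)\Bigr\}.\label{intro}
\end{align}
Here $Q$ is a Gaussian distribution on the same tree, $F$ is a set of edges, and $I_Q(e)$ is the mutual information across the edge $e$ under $Q$.

Our main result, Proposition \ref{main}, states that the optimal exponent of $M\approx N^k$ trees is $\sup_G\cE_k(G)+o(N)$. The weights may be unequal and of either sign, and the degrees are arbitrary. Every list of this length contains a pair whose Chernoff information is at most this value. Conversely, the value is reached by suitable relabelings of one tree.

We then optimize over $G$. For equal weights $w$ and $M=N^{RN}$ trees, $0<R<1$, the optimal exponent per node is the straight line $(1-R)c(w)$, where
\begin{align}
c(w)=\frac12\min_{|\rho|<1}\ln\frac{1+w^2-2w\rho}{(1-\rho^2)^2}.\label{c}
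\end{align}
The relabelings of a tree attain this line if and only if the tree has $o(N)$ leaves. As $w\to1$, the constant $c(w)$ tends to the finite limit $\frac12\ln\frac{27}{16}$.

\subsection{Comparison with former papers}

The following list separates our results from the ideas that we borrow.

\noindent$\bullet$ The papers \cite{li,li16,li17} evaluate and compare Chernoff information along grafting chains. To our knowledge the optimal exponent has not been determined before, even for $M=2$ and equal weights.

\noindent$\bullet$ Tan, Anandkumar and Willsky \cite{tan} showed that the chain is the easiest Gaussian tree to learn when all correlations are below $0.63$ in magnitude. Their result concerns a very noisy approximation to the Chow--Liu exponent. Ours concerns the optimal test, covers every $w<1$, and includes the dependence on $M$.

\noindent$\bullet$ Proposition \ref{det} is a form of the known Bethe bound for attractive models, due to Ruozzi \cite{ruozzi12,ruozzi17}; see also Csikv\'ari and Szegedy \cite{cs}. We include a short proof.

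\noindent$\bullet$ The matching lower bound, Proposition \ref{lower}, must remain tight when the union of two trees has order $N$ short cycles. It uses the Ihara--Bass formula of Watanabe and Fukumizu \cite{wf}, and its averaging step was suggested by tree-reweighted bounds \cite{wjw}.

\noindent$\bullet$ The counting arguments follow the Singleton and Gilbert bounds \cite{ms}. Formula (\ref{intro}) resembles the expurgated exponent of channel coding \cite{ck}.

\subsection{Organization}

Section \ref{s2} sets up the problem. Section \ref{s3} bounds the Chernoff information of two trees from both sides. Section \ref{s4} derives the optimal exponent, and Section \ref{s5} finds the optimal trees. Section \ref{s6} concludes. The longer proofs are in the appendices.

\section{Formulation}\label{s2}

Fix $0<b<1$. A normalized Gaussian tree $G=(V,E,W)$ consists of a tree on $V=\{1,\dots,N\}$ and weights $w_e\in[-b,b]$. Its distribution has mean $0$, and the covariance of two nodes is the product of the weights on the path between them. We use $G$ for this distribution as well.

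For any simple graph $H$ on $V$ with weights $\rho_e\in(-1,1)$, define a symmetric matrix $K_H(\rho)$ by
\begin{align}
\mathbf z^TK_H(\rho)\mathbf z=\sum_vz_v^2+\sum_{e=xy\in H}\frac{\rho_e^2(z_x^2+z_y^2)-2\rho_ez_xz_y}{1-\rho_e^2}.\label{K}
\end{align}
By \cite[Proposition 1]{li}, the inverse covariance matrix of $G$ is $K=K_E(w)$, and $|K|=\prod_e(1-w_e^2)^{-1}$. Note that $K_{vv}\geq1$ and $\tr K\leq\beta N$, where $\beta=(1+b^2)/(1-b^2)$.

The Chernoff information is $CI(G_1\|G_2)=\max_{0\leq\lambda\leq1}C_\lambda$, where
\begin{align}
2C_\lambda=\ln|\lambda K_1+(1-\lambda)K_2|-\lambda\ln|K_1|-(1-\lambda)\ln|K_2|.\label{CI}
\end{align}
For a nonempty class $\mathcal C$ of trees and $M\geq2$, the optimal exponent is
\begin{align}
E^*(\mathcal C,M)=\sup_{G_1,\dots,G_M\in\mathcal C}\ \min_{i\neq j}CI(G_i\|G_j).
\end{align}
Repetitions are allowed in the list. The relabeling $\pi G$ by a permutation $\pi$ has the edge $\pi(x)\pi(y)$ with weight $w_{xy}$ for each $xy\in E$. We consider classes closed under relabeling. An example is the class of all trees with a given multiset of weights, which is also closed under grafting.

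Every tree has a \emph{sign vector} $\sigma\in\{\pm1\}^N$ such that $\sigma_x\sigma_yw_{xy}\geq0$ on all edges. If two trees have a common sign vector, multiplying each variable by its sign makes all weights nonnegative and preserves $C_\lambda$.

A \emph{test law} on $G$ is a zero-mean Gaussian distribution $Q$ that is Markov on the same tree. It is specified by arbitrary variances $s_v>0$ and edge correlations $\rho_e\in(-1,1)$. Its mutual information across $e$ is $I(\rho_e)=-\frac12\ln(1-\rho_e^2)$, and
\begin{align}
2D(Q\|G)={}&\sum_v(s_v-1-\ln s_v)\nonumber\\
&+\sum_{e=xy\in E}\Bigl\{\frac{w_e^2(s_x+s_y)-2w_e\rho_e\sqrt{s_xs_y}}{1-w_e^2}+\ln\frac{1-w_e^2}{1-\rho_e^2}\Bigr\}.\label{D}
\end{align}

\begin{defn}
For a test law $Q$ and $F\subseteq E$, let
\[J(Q,F)=D(Q\|G)+\sum_{e\in E\setminus F}I(\rho_e).\]
The packing exponent $\cE_k(G)$ is the infimum of $J(Q,F)$ over all $Q$ and all $F$ with $|F|\leq k$.
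\end{defn}

The packing exponent does not depend on the labels or on the signs of the weights. It vanishes for $k\geq N-1$.

\begin{prop}\label{box}
If the weights are nonnegative, $\cE_k(G)$ is attained with $1/K_{vv}\leq s_v\leq1$ and $0\leq\rho_e\leq w_e$. For all weights,
\[0\leq\cE_k(G)-\cE_{k+1}(G)\leq I(b).\]
\end{prop}

The proof is in \ref{Abox}. It uses the function
\begin{align}
\psi(a)=\max_{|\rho|<1}\{2a\rho-2I(\rho)\},\qquad a\geq0,\label{psi}
\end{align}
whose maximizer solves $\rho/(1-\rho^2)=a$. This function is convex and nondecreasing with $\psi(0)=0$, so $\psi(a+a')\geq\psi(a)+\psi(a')$.

We also use two standard facts. Positive definite $n\times n$ matrices satisfy
\begin{align}
\ln|X|+\ln|Y|\leq\tr(XY)-n.\label{gibbs}
\end{align}
A positive definite matrix with nonpositive off-diagonal entries, called a Stieltjes matrix, has an entrywise nonnegative inverse.

\section{Chernoff information of two distant Gaussian trees}\label{s3}

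The first determinant in (\ref{CI}) lives on the union of two trees, which may have many cycles. We bound it by quantities that live on one tree at a time.

\subsection{Upper bound}

\begin{prop}\label{det}
Let a loopless multigraph on $V$ carry numbers $a_e\geq0$. Let $X$ be positive definite, with $X_{xy}=-\sum_{e=xy}a_e$ for $x\neq y$. Then
\[\ln|X|\leq\tr X-N-\sum_e\psi(a_e).\]
\end{prop}

\begin{prop}\label{upper}
Let $G_1,G_2$ have nonnegative weights, and let $F\subseteq E_1\cap E_2$. Let $Q_1,Q_2$ be test laws on $G_1,G_2$ with the same variances and with the same correlations on $F$. Let $I_i$ be the total mutual information of $Q_i$ across the edges of $E_i\setminus F$. Then for $0\leq\lambda\leq1$,
\[C_\lambda\leq\lambda D(Q_1\|G_1)+(1-\lambda)D(Q_2\|G_2)+(1-\lambda)I_1+\lambda I_2.\]
In particular, if $I_1=I_2$ then $CI(G_1\|G_2)\leq\max_iJ(Q_i,F)$.
\end{prop}

Both propositions are proved in \ref{Aupper}. The edge marginals of $Q_1$ and $Q_2$ need not come from one joint distribution.

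\subsection{Lower bound}

For a correlation matrix $\Omega$, the total correlation $-\frac12\ln|\Omega|$ is at least the sum of the mutual informations along any tree. We need this inequality for graphs of large girth.

\begin{prop}\label{girth}
Let $\Omega=[\rho_{xy}]$ be a positive definite correlation matrix with eigenvalues at most $\Lambda$. Suppose that $\rho_{xy}\geq0$ and $\rho_{xz}\geq\rho_{xy}\rho_{yz}$ for all $x,y,z$. Let $H$ be a graph with $m$ edges, degrees at most $d$, and no cycle of length at most $2\ell$, where $\ell\geq2d\Lambda$. Then
\[-\frac12\ln|\Omega|\geq\sum_{e\in H}I(\rho_e)-\frac{d\Lambda m}{\ell}.\]
\end{prop}

The proof is in \ref{Agirth}. To apply the proposition, we measure how far the union of two trees is from having large girth.

\begin{defn}
Fix positive integers $\Delta,\ell$. An edge of a tree is light if both endpoints have degree at most $\Delta$ in that tree. Form the multigraph of the light edges of $G_1$ and $G_2$, in which a shared light edge is a cycle of length $2$. We call $G_2$ $k$-free from $G_1$ if all cycles of length at most $2\ell$ can be destroyed by deleting at most $k$ edges of $G_2$.
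\end{defn}

\begin{prop}\label{lower}
For every $\varepsilon>0$ there are $\Delta,\ell$, depending only on $b$ and $\varepsilon$, with the following property. If $G_1,G_2$ have nonnegative weights and each is $k$-free from the other, then
\[CI(G_1\|G_2)\geq C_{1/2}\geq\tfrac12\cE_k(G_1)+\tfrac12\cE_k(G_2)-\varepsilon N.\]
\end{prop}

The proof, in \ref{Alower}, applies Proposition \ref{girth} twice. Each application keeps one tree and deletes at most $k$ edges of the other. Thus short cycles of any kind are charged at the same rate as the shared edges in Proposition \ref{upper}, which is why the two bounds meet.

\section{Optimal error exponent of $M$ Gaussian trees}\label{s4}

Specifying $k$ edges takes about $N^k$ choices. All the other data needed in Section \ref{s3} take only exponentially many. This leads to two bounds whose list lengths agree up to an exponential factor.

\begin{prop}\label{converse}
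For every $\varepsilon>0$ there is $A=A(b,\varepsilon)$ such that, for all $N$ and $k$, every list of more than $A^NN^k$ trees has two members $G_i,G_j$, $i\neq j$, with
\[CI(G_i\|G_j)\leq\max\{\cE_k(G_i),\cE_k(G_j)\}+\varepsilon N.\]
\end{prop}

\begin{prop}\label{direct}
For every $\varepsilon>0$ there is $A=A(b,\varepsilon)$ such that, for all $N$ and $k\leq N-1$, every tree $G$ has a list of at least $A^{-N}N^k$ relabelings whose pair-wise Chernoff informations are all at least $\cE_k(G)-\varepsilon N$.
\end{prop}

The proofs are in \ref{Aconverse} and \ref{Adirect}. Together they give the main result.

\begin{prop}\label{main}
For each $N$, let $\mathcal C$ be a class of $N$-node trees with weights in $[-b,b]$ that is closed under relabeling. Let $M=M(N)$ satisfy $(\ln M)/N\to\infty$, and put $k=\lfloor\log_NM\rfloor$. Then
\begin{align}
E^*(\mathcal C,M)=\sup_{G\in\mathcal C}\cE_k(G)+o(N).\label{formula}
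\end{align}
The lower bound in (\ref{formula}) holds for every sequence $M\geq2$.
\end{prop}

To see this, fix $\varepsilon$, take one $A>1$ for both propositions, and put $j=\lceil N\log_NA\rceil+1=o(N)$. For large $N$ we have $M>A^NN^{\max(k-j,0)}$, so Proposition \ref{converse} applies with $\max(k-j,0)$ in place of $k$. Also $A^{-N}N^{k+j}>M$, so Proposition \ref{direct} applies with $k+j$, provided that $k+j\leq N-1$. Otherwise $\cE_{k+j}=0$ and the corresponding lower bound is trivial. By Proposition \ref{box}, these changes of $k$ alter $\cE_k$ by at most $jI(b)=o(N)$. Letting $\varepsilon\to0$ proves (\ref{formula}).

Taking $\mathcal C$ to be the relabelings of one tree gives $\cE_k(G)$ an operational meaning for every $G$. The proposition also shows that, for superexponential $M$, mixing different shapes or weights in a list gains nothing to first order.

\section{Optimal trees}\label{s5}

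Fix $0<w<1$. Let $t\in(0,1)$ be the unique solution of $1-w^2=4t/((1+t)(3-t))$, and put $u=w(1+t)/(3+t)$. Then $t$ decreases with $w$, and
\begin{align}
1-u^2=\frac8{9-t^2},\qquad 1+w^2-2wu=\frac{1-w^2}{t}=\frac{w(1-u^2)}{2u}.\label{tu}
\end{align}
The function minimized in (\ref{c}) diverges at $\pm1$. Its critical points solve $3w\rho^2-2(1+w^2)\rho+w=0$, whose only root in $(-1,1)$ is $u$. Therefore
\begin{align}
c(w)=\frac12\ln\frac{(3+t)^2(3-t)}{16(1+t)}.\label{closed}
\end{align}
We also write $c_0(w)=\frac12(t-1-\ln t)$.

Consider any $n$-node tree with all weights $w$, and the test law with all $s_v=t$ and all $\rho_e=u$. Equations (\ref{D}) and (\ref{tu}) give
\begin{align}
J(Q,\emptyset)=(n-1)c(w)+c_0(w).\label{flat}
\end{align}

\subsection{Equal weights}

\begin{prop}\label{shape}
There are constants $\gamma,\gamma'>0$, depending only on $w$, with the following property. If $G$ has $L$ leaves and all $|w_e|=w$, and $n=N-k\geq3$, then
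\[(n-1)c(w)-\gamma'L\leq\cE_k(G)\leq(n-1)\Bigl(c(w)-\gamma\frac LN\Bigr)+c_0(w).\]
\end{prop}

The proof is in \ref{Ashape}. For $k\sim RN$ with $0<R<1$, it follows that $\cE_k(G)=(1-R)c(w)N+o(N)$ exactly when $L=o(N)$.

\begin{prop}\label{line}
Let $\mathcal C$ be the class of all $N$-node trees with every weight equal to $w$. Any two of its members satisfy $CI(G_1\|G_2)\leq(N-1)c(w)+c_0(w)$. For every sequence $M\geq2$,
\begin{align}
E^*(\mathcal C,M)=c(w)\,(N-\log_NM)^++o(N),\label{straight}
\end{align}
where $x^+=\max(x,0)$. This value is attained by lists of chains.
\end{prop}

The first claim follows from Proposition \ref{upper} with $F=\emptyset$ and the test laws of (\ref{flat}). It gives the upper bound in (\ref{straight}) when $\ln M\leq N\sqrt{\ln N}$. The upper bound for larger $M$ follows from Propositions \ref{main} and \ref{shape}, together with $\cE_k\leq I(w)$ for $k\geq N-2$. The same two propositions, applied to the chain, give the lower bound for all $M$.

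For small $w$ we have $c(w)\sim w^2/4$. At the other end, $c(w)\to\frac12\ln\frac{27}{16}\approx0.262$ as $w\to1$. The number $27/16$ is half of McKay's growth constant $27/8$ for the spanning trees of $4$-regular graphs of large girth \cite{mckay}. The union of two randomly labeled chains looks locally like such a graph.

\subsection{Arbitrary weights under a peak constraint}

We now let each tree in the list have its own weights and its own entropy.

\begin{prop}\label{peak}
Let $w\leq1/\sqrt2$, and let $\mathcal C$ be the class of all $N$-node trees with weights in $[-w,w]$. Then (\ref{straight}) holds whenever $(\ln M)/N\to\infty$.
\end{prop}

The proof is in \ref{Apeak}.

\subsection{Cases without the straight line}

Neither hypothesis of Proposition \ref{peak} can simply be dropped.

First, take the same chain twice, once with weights $w$ and once with weights $-w$. Then $K_1+K_2$ is diagonal and $C_{1/2}=\frac N2\ln(1+w^2)+O(1)$. The rate $\frac12\ln(1+w^2)$ exceeds $c(w)$, because $\rho=0$ is not the minimizer in (\ref{c}). So some growth of $M$ is needed here, and in Proposition \ref{main}.

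Second, take a chain with $N$ even and weights $w,0,w,0,\dots,w$. Formula (\ref{D}) splits over the $N/2$ correlated pairs, and minimizing over each pair gives
\[\cE_k(G)=\Bigl(\frac N2-k\Bigr)^+\ln\frac{1+\sqrt{1-w^2}}{2\sqrt{1-w^2}}.\]
For $w=0.9$ and $k=o(N)$ this is about $0.250N$, whereas $c(0.9)\approx0.213$. So at high correlation and low rate, removing some of the correlations makes the trees easier to distinguish. Formula (\ref{formula}) remains valid in this range.

\section{Conclusion}\label{s6}

We have determined the best error exponent of a superexponential list of Gaussian trees, to first order, by a variational formula on one tree. For equal positive weights we have evaluated the exponent for every list length and shown that chains are optimal. Two questions remain open: the optimal exponent of at most exponentially many trees with unequal weights, and the maximizing tree in (\ref{formula}) under a peak constraint above $1/\sqrt2$.

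\begin{thebibliography}{99}
\bibitem{westover} M. B. Westover, Asymptotic geometry of multiple hypothesis testing, IEEE Trans. Inf. Theory 54 (2008).
\bibitem{li} B. Li, S. Wei, Y. Wang, J. Yuan, Chernoff information between Gaussian trees, arXiv:1712.09742.
\bibitem{li16} B. Li, S. Wei, Y. Wang, J. Yuan, Chernoff information of bottleneck Gaussian trees, arXiv:1601.06873.
\bibitem{li17} B. Li, S. Wei, Y. Wang, J. Yuan, Topological and algebraic properties of Chernoff information between Gaussian graphs, arXiv:1712.09741.
\bibitem{yy} L. Yohananov, E. Yaakobi, Codes over trees, IEEE Trans. Inf. Theory 67 (2021).
\bibitem{jog} V. Jog, P.-L. Loh, On model misspecification and KL separation for Gaussian graphical models, arXiv:1501.02320.
\bibitem{tan} V. Y. F. Tan, A. Anandkumar, A. S. Willsky, Learning Gaussian tree models: analysis of error exponents and extremal structures, IEEE Trans. Signal Process. 58 (2010).
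\bibitem{ruozzi12} N. Ruozzi, The Bethe partition function of log-supermodular graphical models, NIPS, 2012.
\bibitem{ruozzi17} N. Ruozzi, A lower bound on the partition function of attractive graphical models in the continuous case, AISTATS, 2017.
\bibitem{cs} P. Csikv\'ari, B. Szegedy, On Sidorenko's conjecture for determinants and Gaussian Markov random fields, Random Structures Algorithms 62 (2023).
\bibitem{wf} Y. Watanabe, K. Fukumizu, Graph zeta function in the Bethe free energy and loopy belief propagation, NIPS, 2009.
\bibitem{wjw} M. J. Wainwright, T. S. Jaakkola, A. S. Willsky, A new class of upper bounds on the log partition function, IEEE Trans. Inf. Theory 51 (2005).
\bibitem{ms} F. J. MacWilliams, N. J. A. Sloane, The Theory of Error-Correcting Codes, North-Holland, 1977.
\bibitem{ck} I. Csisz\'ar, J. K\"orner, Information Theory: Coding Theorems for Discrete Memoryless Systems, 2nd ed., Cambridge University Press, 2011.
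\bibitem{mckay} B. D. McKay, Spanning trees in regular graphs, European J. Combin. 4 (1983).
\bibitem{will} R. A. Willoughby, The inverse M-matrix problem, Linear Algebra Appl. 18 (1977).
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{box}}\label{Abox}

Fix $F$ and put $a_e=w_e\sqrt{s_xs_y}/(1-w_e^2)$ for $e=xy$. By (\ref{D}) and (\ref{psi}),
\begin{align*}
\Phi(s):=\min_\rho2D(Q\|G)&=\sum_v(K_{vv}s_v-1-\ln s_v)-\ln|K|-\sum_{e\in E}\psi(a_e),\\
\Phi_F(s):=\min_\rho2J(Q,F)&=\Phi(s)+\sum_{e\notin F}\{\psi(a_e)-2\psi(a_e/2)\}.
\end{align*}
We have $\Phi\geq0$ and $\Phi(\mathbf1)=0$. Each $\psi(a_e)$ is a convex function of $\ln s_x+\ln s_y$, so $\Phi$ is submodular. Writing $\wedge$ and $\vee$ for coordinatewise minimum and maximum,
\[\Phi(s\wedge\mathbf1)\leq\Phi(s)+\Phi(\mathbf1)-\Phi(s\vee\mathbf1)\leq\Phi(s).\]
By convexity, $\psi(a)-2\psi(a/2)$ is nondecreasing. Hence $\Phi_F(s\wedge\mathbf1)\leq\Phi_F(s)$.

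If $s_v<1/K_{vv}$, raising it to $1/K_{vv}\leq1$ lowers $K_{vv}s_v-\ln s_v$. It does not increase any edge term $-\psi(a_e)$ or $-2\psi(a_e/2)$ of $\Phi_F$. So the infimum is attained in the stated compact box.

The optimal $\rho_e/(1-\rho_e^2)$ is $a_e$ or $a_e/2$, which is at most $w_e/(1-w_e^2)$. Thus $0\leq\rho_e\leq w_e$. Finally, removing one edge from $F$ in such a minimizer for $\cE_{k+1}$ increases $J$ by at most $I(b)$.

\section{Proofs of Propositions~\ref{det} and~\ref{upper}}\label{Aupper}

\subsection{The determinant bound}

Write $g(X)=\ln|X|-\tr X$. Let $Y$ be a positive definite $2\times2$ matrix with off-diagonal entry $-a\leq0$. Applying (\ref{gibbs}) to $Y$ and each $2\times2$ correlation matrix gives
\[g(Y)\leq-2-\psi(a).\]
Equality holds for the inverse $Y_a$ of the correlation matrix whose off-diagonal entry $\rho$ solves $\rho/(1-\rho^2)=a$.

We use induction on the number of edges. With no edges the claim follows from $\ln x\leq x-1$. Otherwise choose an edge $e=xy$, and let $Y$ be the Schur complement of $X$ on $\{x,y\}$. The eliminated block is a Stieltjes matrix. So the off-diagonal entry of $Y$ is $-(a_e+a)$ for some $a\geq0$.

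Form $X'$ by deleting $e$ and changing the diagonal entries at $x,y$ so that the Schur complement becomes $Y_a$. Then $X'$ is positive definite, and
\[g(X)-g(X')=g(Y)-g(Y_a)\leq\psi(a)-\psi(a_e+a)\leq-\psi(a_e).\]
The induction hypothesis for $X'$ completes the proof.

\subsection{The bound on Chernoff information}

Let $S$ be the diagonal matrix of the common variances, and $\Gamma_i$ the covariance matrix of $Q_i$. Put $I_F=\sum_{e\in F}I(\rho_e)$ and $K_\lambda=\lambda K_1+(1-\lambda)K_2$.

Consider the multigraph that is the disjoint union of $F$, $E_1\setminus F$ and $E_2\setminus F$. Each of its edges has a well-defined correlation $\rho_e$. Apply Proposition \ref{det} to $S^{1/2}K_\lambda S^{1/2}$ on this multigraph, where an edge of $F$ carries the contributions of both trees. Using $\psi(a_e)\geq2a_e\rho_e-2I(\rho_e)$, we get
\begin{align*}
\ln|K_\lambda|+\ln|S|\leq{}&\lambda\tr(K_1\Gamma_1)+(1-\lambda)\tr(K_2\Gamma_2)-N\\
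&+2(I_F+I_1+I_2).
\end{align*}
On the other hand,
\[2D(Q_i\|G_i)=\tr(K_i\Gamma_i)-N-\ln|K_i|-\ln|S|+2(I_F+I_i).\]
Substituting both relations in (\ref{CI}) proves Proposition \ref{upper}.

\section{Proof of Proposition~\ref{girth}}\label{Agirth}

Assume $m\geq1$, since otherwise the claim is Hadamard's inequality. Let $B$ be indexed by the $2m$ directed edges of $H$, with $B_{(x,y),(y,z)}=\rho_{yz}$ for $z\neq x$ and all other entries $0$. The weighted Ihara--Bass formula \cite{wf} states that, for arbitrary weights in $(-1,1)$,
\begin{align}
|\mathbf I-B|=|K_H(\rho)|\prod_{e\in H}(1-\rho_e^2).\label{ihara}
\end{align}

We first bound the spectral radius $\theta$ of $B$. Let $h(e)$ be the head of a directed edge $e$. The entry $(B^j)_{ef}$ sums products of weights over certain non-backtracking walks of length $j$ from $h(e)$ to $h(f)$. By the girth assumption, two given nodes are joined by at most one non-backtracking walk of length at most $\ell$. The hypothesis on $\Omega$ therefore gives
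\[0\leq\sum_{j=1}^{\ell}(B^j)_{ef}\leq\rho_{h(e)h(f)}.\]
The matrix on the right is $Z\Omega Z^T$, where $Z$ is the incidence matrix of heads. As $Z^TZ$ is the diagonal matrix of degrees, its norm is at most $d\Lambda$. By the Perron--Frobenius theorem,
\[\sum_{j=1}^\ell\theta^j\leq d\Lambda.\]
Since $\ell\geq2d\Lambda$, this forces $\theta<1$ and $\theta^\ell\leq1/2$. Consequently $\sum_{j\geq1}\theta^j\leq2d\Lambda$.

The girth assumption also gives $\tr B^j=0$ for $1\leq j\leq2\ell$. Hence
\begin{align}
-\ln|\mathbf I-B|=\sum_{j>2\ell}\frac{\tr B^j}{j}\leq\frac{2m}{2\ell}\sum_{j\geq1}\theta^j\leq\frac{2d\Lambda m}{\ell}.\label{tail}
\end{align}
By (\ref{ihara}) and $\theta<1$, the symmetric matrix $K_H(z\rho)$ is nonsingular for all $z\in[0,1]$. It equals $\mathbf I$ at $z=0$, so $K_H(\rho)$ is positive definite.

By (\ref{K}), $\tr(K_H(\rho)\Omega)=N$. So (\ref{gibbs}) gives $-\ln|\Omega|\geq\ln|K_H(\rho)|$. Combining this with (\ref{ihara}) and (\ref{tail}) proves the claim.

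\section{Proof of Proposition~\ref{lower}}\label{Alower}

\subsection{A regularized midpoint}

Let $\bar K=(K_1+K_2)/2$, and let $\Theta$ be its diagonal part. For $0<\delta\leq1$ put $\Gamma=(\bar K+\delta\Theta)^{-1}$ and $P=\mathcal N(0,\Gamma)$. The Gaussian KL formula gives
\begin{align}
&\tfrac12D(P\|G_1)+\tfrac12D(P\|G_2)\nonumber\\
&\qquad=C_{1/2}+\tfrac12\bigl\{\tr(\bar K\Gamma)-N+\ln|\mathbf I+\delta\bar K^{-1}\Theta|\bigr\}\nonumber\\
&\qquad\leq C_{1/2}+\tfrac12\delta\tr(\bar K^{-1}\Theta)\leq C_{1/2}+\tfrac12\delta\beta N.\label{mid}
\end{align}
The last step uses $\bar K^{-1}\preceq(K_1^{-1}+K_2^{-1})/2$, whose diagonal entries are $1$.

Let $\Omega=[\rho_{xy}]$ be the correlation matrix of $P$. The matrix $\Gamma^{-1}$ and its principal submatrices are Stieltjes matrices. So all covariances under $P$ are nonnegative, and they remain so after conditioning on one node. This gives $\rho_{xy}\geq0$ and the classical inequality $\rho_{xz}\geq\rho_{xy}\rho_{yz}$ \cite{will}.

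For a vector $\mathbf z$, let $\tilde{\mathbf z}$ have entries $|z_v|$. Then $\mathbf z^T(2\Theta-\bar K)\mathbf z\geq\tilde{\mathbf z}^T\bar K\tilde{\mathbf z}\geq0$, so $\delta\Theta\preceq\Gamma^{-1}\preceq3\Theta$. Thus the eigenvalues and diagonal entries of $\Theta^{1/2}\Gamma\Theta^{1/2}$ lie in $[1/3,1/\delta]$. The eigenvalues of $\Omega$ therefore lie in $[1/\Lambda,\Lambda]$, where $\Lambda=3/\delta$.

\subsection{Edges at nodes of large degree}

For $x\neq y$ we have $1-\rho_{xy}^2\geq1-\rho_{xy}\geq1/\Lambda$. Also $\sum_y\rho_{xy}^2=(\Omega^2)_{xx}\leq\Lambda$. Hence for every node $x$,
\[\sum_{y\neq x}I(\rho_{xy})\leq\sum_{y\neq x}\frac{\rho_{xy}^2}{2(1-\rho_{xy}^2)}\leq\frac{\Lambda^2}2.\]
A tree has fewer than $2N/\Delta$ nodes of degree above $\Delta$. So the edges of $G_i$ that are not light carry total mutual information at most $\Lambda^2N/\Delta$.

\subsection{Main proof}

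Let $Q_i$ be the test law on $G_i$ with the variances and edge correlations of $P$. The trace terms in $D(P\|G_i)$ and $D(Q_i\|G_i)$ agree, so
\begin{align}
D(P\|G_i)=D(Q_i\|G_i)-\frac12\ln|\Omega|-\sum_{e\in E_i}I(\rho_e).\label{proj}
\end{align}
Let $F_2\subseteq E_2$ and $F_1\subseteq E_1$ be the sets deleted in the two $k$-freeness conditions. Let $H$ consist of the light edges of $G_1$ and the light edges of $G_2$ outside $F_2$. It has degrees at most $2\Delta$, fewer than $2N$ edges, and no cycle of length at most $2\ell$. If $\ell\geq4\Delta\Lambda$, Proposition \ref{girth} and the preceding subsection give
\[-\frac12\ln|\Omega|\geq\sum_{e\in E_1}I(\rho_e)+\sum_{e\in E_2\setminus F_2}I(\rho_e)-\xi N,\qquad\xi=\frac{2\Lambda^2}\Delta+\frac{4\Delta\Lambda}\ell.\]
By (\ref{proj}),
\[D(P\|G_1)\geq D(Q_1\|G_1)+\sum_{e\in E_2\setminus F_2}I(\rho_e)-\xi N.\]
The same inequality holds with the indices exchanged. Averaging the two and using (\ref{mid}), we obtain
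\[C_{1/2}\geq\tfrac12J(Q_1,F_1)+\tfrac12J(Q_2,F_2)-(\xi+\tfrac12\delta\beta)N.\]
Here $J(Q_i,F_i)\geq\cE_k(G_i)$. Choose first $\delta$, then $\Delta$, and then $\ell\geq4\Delta\Lambda$, so that $\xi+\delta\beta/2\leq\varepsilon$.

\section{Proof of Proposition~\ref{converse}}\label{Aconverse}

For each tree in the list, choose a sign vector and use it to make the weights nonnegative. Take a minimizer $(Q,F)$ as in Proposition \ref{box}. For $\eta>0$, round each $s_v$ up to a number $e^{-\eta j_v}$ with $j_v$ a nonnegative integer, and round each $\rho_e$ down to a multiple of $\eta$.

In the region $s_v\leq1$, $0\leq\rho_e\leq b$, each node term and each edge term of $J$ is Lipschitz in $(\ln s,\rho)$, with a constant depending only on $b$. So we can fix $\eta=\eta(b,\varepsilon)$ such that the rounded law satisfies $J(Q,F)\leq\cE_k(G)+\varepsilon N$.

Root each tree at node $1$. Its \emph{record} consists of the following data:
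\begin{enumerate}
\item the sign vector and the vector $(j_v)$;
\item for each $v\neq1$, the rounded correlation of the edge from $v$ to its parent;
\item the set of nodes whose parent edge is in $F$, and the parents of those nodes.
\end{enumerate}
Since $\sum_vj_v\leq\eta^{-1}\sum_v\ln K_{vv}\leq\beta N/\eta$, there are at most $2^{N+\beta N/\eta}$ vectors $(j_v)$. The number of records is therefore at most
\[2^N\cdot2^{N+\beta N/\eta}\cdot(1+1/\eta)^N\cdot2^NN^k=A^NN^k.\]

A longer list has two members with the same record. They have a common sign vector and the same set $F$. Their rounded laws have the same variances, the same correlations on $F$, and $I_1=I_2$. Proposition \ref{upper} completes the proof.

\section{Proof of Proposition~\ref{direct}}\label{Adirect}

Take $\Delta,\ell$ from Proposition \ref{lower}. Root $G$ and order its nodes so that parents precede their children.

For permutations $\pi,\pi'$, run the following procedure. Start with the light edges of $\pi G$, and visit the nodes $v$ of $G$ in order. Suppose that $v$ is joined to its parent $p$ by a light edge. If $\pi'(v)$ is within distance $2\ell$ of $\pi'(p)$ in the current graph, reject the edge $\pi'(p)\pi'(v)$. Otherwise add it.

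The procedure creates no cycle of length at most $2\ell$. So if there are at most $k$ rejections, $\pi'G$ is $k$-free from $\pi G$.

Fix $\pi$. When $v$ is visited, the current graph is determined by the earlier values of $\pi'$, and its degrees are at most $2\Delta$. So at most $U=(2\Delta+1)^{2\ell}$ values of $\pi'(v)$ cause a rejection. Summing over the possible sets of rejected nodes, at most
\[(2U)^NN^{N-k}\]
permutations $\pi'$ cause more than $k$ rejections. The number of rejections depends only on $\pi^{-1}\pi'$. Hence the same bound holds for the number of $\pi$ when $\pi'$ is fixed.

Say that two distinct permutations conflict if one of their two orders causes more than $k$ rejections. Let $\sigma$ be a sign vector of $G$. At least $N!/2^N\geq N^N(2e)^{-N}$ permutations preserve $\sigma$. Greedy selection among them gives a conflict-free set of size at least
\[\frac{N^N(2e)^{-N}}{1+2(2U)^NN^{N-k}}\geq(12eU)^{-N}N^k.\]
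All the corresponding relabelings have the sign vector $\sigma$ and the packing exponent $\cE_k(G)$. Proposition \ref{lower} applies to every pair of them.

\section{Proof of Proposition~\ref{shape}}\label{Ashape}

We may assume that all weights equal $w$.

\subsection{Upper bound}

A walk around the tree has $2(N-1)$ steps. Cut it into at most $3N/(n-1)$ pieces of at most $n-1$ steps each. Some piece visits at least $L(n-1)/(3N)$ leaves. Extend the nodes of that piece to a subtree $T'$ with exactly $n$ nodes, and let $F$ be the $k$ edges outside $T'$.

A test law on $T'$ extends to $G$ by giving each remaining node its conditional distribution under $G$, given its neighbor towards $T'$. By the chain rule this does not change the KL distance. This is the analogue for $J$ of the adding operation in \cite{li}. It follows that $\cE_k(G)\leq\cE_0(T')$.

On $T'$ start with the law of (\ref{flat}). At a leaf $v$, equations (\ref{D}) and (\ref{tu}) give
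\[\frac{\partial(2J)}{\partial s_v}=1-\frac1t+\frac{w(w-u)}{1-w^2}=-\frac{w(w-u)}{1-w^2}<0.\]
So a suitable change of $s_v$ lowers $J$ by an amount $3\gamma>0$ depending only on $w$. Since $n\geq3$, no two leaves are adjacent, and these gains add up. This proves the upper bound.

\subsection{Lower bound}

Take a minimizer as in Proposition \ref{box}. Call an edge ordinary if both endpoints have degree at most $2$. The node terms in (\ref{D}) are nonnegative. We assign to each ordinary edge half of the term of each endpoint, and discard what remains of the node terms.

For an ordinary edge $e=xy$, put $z=\sqrt{s_xs_y}$. Let $\mu=1$ if $e\in F$ and $\mu=2$ otherwise. Since $s_x+s_y\geq2z$, its share of $2J$ is at least
\[z\,\frac{1+w^2-2w\rho_e}{1-w^2}-1-\ln z+\ln\frac{1-w^2}{(1-\rho_e^2)^\mu}\geq\ln\frac{1+w^2-2w\rho_e}{(1-\rho_e^2)^\mu}.\]
For $\mu=1$ the right side is nonnegative, as $1+w^2-2w\rho=1-\rho^2+(w-\rho)^2$. For $\mu=2$ it is at least $2c(w)$.

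The number of other edges is at most
\[\sum_{\deg v\geq3}\deg v\leq3\sum_{\deg v\geq3}(\deg v-2)\leq3L.\]
Because $s_v\leq1$ and $0\leq\rho_e\leq w$, each of them contributes at least $-2w^2/(1-w^2)+\ln(1-w^2)$ to $2J$. At least $n-1-3L$ ordinary edges lie outside $F$, and the lower bound follows.

\section{Proof of Proposition~\ref{peak}}\label{Apeak}

The lower bound follows from Proposition \ref{line}. For the upper bound we may assume nonnegative weights. By Proposition \ref{main} and the extension argument of \ref{Ashape}, it suffices to prove
\begin{align}
\cE_0(G)\leq(n-1)c(w)+c_0(w)\label{goal}
\end{align}
for every $n$-node tree $G$ with weights in $[0,w]$.

Set all variances equal to $t=t(w)$. Then $2\cE_0(G)\leq2nc_0(w)+\sum_e\chi(w_e)$, where
\[\chi(x)=\min_{|\rho|<1}\Bigl\{\frac{2tx(x-\rho)}{1-x^2}+\ln\frac{1-x^2}{(1-\rho^2)^2}\Bigr\}.\]
With $\tau=t/2$, the minimizer solves
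\begin{align}
\frac{\rho}{1-\rho^2}=\frac{\tau x}{1-x^2}.\label{stat}
\end{align}
By (\ref{tu}) it equals $u$ at $x=w$. So $\chi(w)=2c(w)-2c_0(w)$, and (\ref{goal}) follows once we show that $\chi(x)\leq\chi(w)$ on $[0,w]$.

For $x>0$ put $y=\rho/x$. By (\ref{stat}), $\rho$ increases with $x$, we have $\tau<y<1$, and
\[\rho^2=\frac{y(y-\tau)}{1-\tau y},\qquad1-\rho^2=\frac{1-y^2}{1-\tau y}.\]
The first identity shows that $y$ increases with $x$. Differentiating $\chi$ and using (\ref{stat}), we get
\begin{align*}
(1-x^2)^2\chi'(x)&=2t(2x-\rho-\rho x^2)-2x(1-x^2)\\
&=\frac{tx^2}{\rho}\bigl\{1-\rho^2-2(1-y)^2\bigr\}.
\end{align*}
Thus $\chi'(x)$ has the sign of $1+y-2(1-y)(1-\tau y)$, which increases with $y$. So $\chi'$ can change sign only from negative to positive. As $\chi(0)=0$, we obtain $\chi(x)\leq\max\{0,\chi(w)\}$ on $[0,w]$.

It remains to check that $\chi(w)\geq0$. By (\ref{closed}),
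\[\chi(w)=f(t):=\ln\frac{t(3+t)^2(3-t)}{16(1+t)}+1-t.\]
The function $f$ is concave on $(0,1]$, because
\[f''(t)=-\frac1{t^2}+\frac1{(1+t)^2}-\frac2{(3+t)^2}-\frac1{(3-t)^2}<0.\]
The condition $w\leq1/\sqrt2$ means $t\geq t_0=2\sqrt3-3$. We have $f(1)=0$ and
\[f(t_0)=\ln\frac{18-9\sqrt3}{4}+4-2\sqrt3>\ln0.6+0.53>0.\]
Hence $f\geq0$ on $[t_0,1]$, which completes the proof.

\end{document}
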